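# Stability of economic model predictive control with average constraints: non-summable relaxations and general terminal conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Economic model predictive control with asymptotic average constraints is known to converge to the optimal steady-state under strict dissipativity, stabilizing terminal conditions and a summable relaxation of the output constraint. We analyze the same controller without the last two requirements. Instead, we assume that dissipativity is strict in state and input, that the optimal steady-state is a regular interior point, that the output constraint is componentwise, and that the horizon $N$ is long relative to the initial data and the relaxation. We first prove recursive feasibility and an input-to-state stability estimate with decay rate $1-1/N+O(1/N^2)$, which is sharp to first order. Second, under the usual terminal conditions, or with a suitable terminal penalty alone, the closed loop converges whenever the relaxation tends to zero, however slowly. Third, without any terminal conditions and for vanishing relaxations, the average constraints hold exactly, the asymptotic error is $O(1/N)$ and the average performance loss is $O(1/N^2)$. An example shows that without regularity every non-summable relaxation can destroy convergence.

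**Keywords:** Economic model predictive control, Average constraints, Input-to-state stability, Turnpike property

## 1. Introduction

An economic model predictive controller minimizes an operating cost rather than the distance to a setpoint. Its closed loop need not settle, so bounds on long-run averages of states and inputs have to be enforced online. The model predictive control (MPC) scheme of [1] does this by limiting the sum of an output over the prediction horizon. The limit acts as a budget, which is updated at every step.

Müller, Angeli, Allgöwer, Amrit and Rawlings [2] added a terminal region and a relaxation which replenishes the budget. Their main result [2, Theorem 2] gives convergence to the optimal steady-state under strict dissipativity. It has three limitations. First, it needs a terminal cost, terminal regions and a terminal controller which are matched to each other and to the relaxation. Second, the relaxation must be summable [2, Remark 9], although the average constraints tolerate an accumulated relaxation of order $t^\alpha$ for any $\alpha<1$. Third, it gives no rate and no stability estimate, and the closed loop can leave the optimal steady-state after starting there [2, Remark 7].

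Later work established transient performance bounds with terminal conditions [3] and treated the stricter requirement that averages over windows of fixed length be bounded [4]. For such windows, Rosenfelder, Köhler and Allgöwer [5] proved practical stability without terminal conditions, extending [6, 7]. Their proof uses the finite memory of the constraint, and their horizon bounds grow with the window length. Hence it does not cover the scheme of [1, 2], whose budget accumulates the entire past. To our knowledge, the first two limitations have not been removed for this scheme, and no decay rate is known.

The first contribution of this paper (Theorem 1) is a feasibility and stability result for every continuous terminal cost and all closed terminal regions containing the optimal steady-state. The second (Corollary 1 and Proposition 2) replaces summability by convergence of the relaxation to zero, for terminal conditions which include those of [2], and gives a converse. The third (Corollary 2) treats the scheme without terminal conditions.

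These results need hypotheses which [2] does not: strictness of dissipativity in the input, local regularity at an interior steady-state, a componentwise budget and a long horizon. They therefore do not contain [2, Theorem 2] as a special case. Proposition 3 shows that some additional hypothesis is unavoidable.

The main idea is to compare the closed loop with a moving steady-state, namely the one which spends the current budget evenly over the horizon. Several tools come from earlier work. The perturbation of the storage function by a linear term follows [8], and the Riccati splitting of the optimality system follows [9]. Trélat [10] showed, for open-loop problems in continuous time, that integral constraints shift the turnpike and leave an error of order $1/N$. Proposition 1 contains a discrete-time counterpart of this fact, in the uniform form needed for the closed-loop analysis.

## 2. Preliminaries and problem setup

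### 2.1. Notation

We write $|\cdot|$ for the Euclidean norm and $|x|_P:=(x^TPx)^{1/2}$. Vector inequalities are componentwise, and $v_{\mathcal A}$ is the subvector of $v$ with indices in $\mathcal A$. For a bounded sequence $v$, $Av[v]$ is the set of limit points of $\frac1T\sum_{t<T}v(t)$.

### 2.2. Problem formulation

Let $z=(x,u)\in\mathbb R^n\times\mathbb R^m$. The system and its constraints are
$$x(t+1)=f(z(t)),\qquad z(t)\in\mathbb Z,\qquad Av[h(z)]\subseteq\mathbb Y:=\{y\in\mathbb R^p:y\le0\}.$$
The set $\mathbb Z$ is compact, and $f$, $h$ and the stage cost $\ell$ are continuous on it. We place the optimal steady-state at the origin, so that $f(0)=0$ and $h(0)\le0$, and normalize $\ell(0)=0$. A *trajectory* of length $M$ from $x_0$ to $x_M$ is a sequence $z_k=(x_k,u_k)\in\mathbb Z$, $0\le k<M$, with $x_{k+1}=f(z_k)$.

At time $t$, given the state $x$ and a budget $b\in\mathbb R^p$, the controller solves
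$$\min\ \sum_{k=0}^{N-1}\ell(z_k)+V_f(x_N)\quad\text{subject to}\quad x_0=x,\quad x_N\in\mathbb X_f(t),\quad\sum_{k=0}^{N-1}h(z_k)\le b\tag{1}$$
over trajectories of length $N$. We only require that $V_f:\mathbb R^n\to\mathbb R$ is continuous with $V_f(0)=0$, and that each $\mathbb X_f(t)$ is closed and contains $0$. By compactness, (1) has a minimizer whenever it is feasible. Let $z(t)$ be the first element of an arbitrary minimizer for $(x(t),b(t))$. The closed loop is
$$x(t+1)=f(z(t)),\qquad b(t+1)=b(t)+\sigma(t)-h(z(t)),\tag{2}$$
where $\sigma(t)\ge0$ is a given relaxation.

**Remark 1.** Suppose the sets $\mathbb Y_{00}$ and $\overline{\mathbb Y}(t)$ of [2] have largest elements $b(0)$ and $\sigma(t)$, as is the case for boxes. Then the output constraint set of [2] is $\mathbb Y_t=\{y:y\le b(t)\}$, and (1)–(2) is the algorithm studied there. The hypothesis $\alpha=0$ of [2, Theorem 2] corresponds to $\sum_t|\sigma(t)|<\infty$. □

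## 3. Properties of the open-loop optimal solutions

### 3.1. Dissipativity and perturbed steady-states

Our first assumption is [2, Assumption 5], with strictness in both state and input as in [5].

**Assumption 1.** *There exist $\bar\lambda\in\mathbb R^p_{\ge0}$, a bounded function $\lambda:\mathbb R^n\to\mathbb R$ and a continuous positive definite function $\rho$ such that, with $s(z):=\ell(z)+\bar\lambda^Th(z)$,*
$$s(z)+\lambda(x)-\lambda(f(z))\ge\rho(z)\qquad\text{for all }z\in\mathbb Z.$$

Taking $z=0$ gives $\bar\lambda^Th(0)=0$. Hence $\mathcal S:=\{i:\bar\lambda_i>0\}$ is contained in the active set $\mathcal A:=\{i:h_i(0)=0\}$. Let $g:=h_{\mathcal A}$, $G(z):=(f(z)-x,\,g(z))$ and $n_c:=n+|\mathcal A|$.

**Assumption 2.** *The origin lies in the interior of $\mathbb Z$, the functions $f,\ell,h$ are $C^2$ near it, and:*

*(i) the pair $(A,B)$ defined by $[A\ B]:=Df(0)$ is controllable;*

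*(ii) $DG(0)$ has full row rank;*

*(iii) for some polynomial $\lambda_0$ of degree at most two, the function $s(z)+\lambda_0(x)-\lambda_0(f(z))$ has zero gradient and a positive definite Hessian $H$ at the origin.*

Assumption 2 is local. Item (ii) is the linear independence constraint qualification of the steady-state problem. Neither convexity nor strict complementarity ($\mathcal S=\mathcal A$) is assumed.

Below, $c$ and $C$ are positive constants which may change from line to line. They depend only on $f,\ell,h,\mathbb Z,V_f$, the objects in Assumptions 1–2 and a level $\bar U$ introduced later. In particular, they do not depend on $N$, $t$, $b$, $\sigma$ or the terminal regions. Since $f,\ell,h$ are bounded on $\mathbb Z$ and smooth near $0$, each of them satisfies $|\varphi(z)-\varphi(z')|\le C|z-z'|$ for all $z\in\mathbb Z$ and all $z'$ near $0$. Assumptions 1–2 are in force throughout this section.

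**Lemma 1.** *There is $r_0>0$ with the following property. Let $\bar z=(\bar x,\bar u)$ be a steady-state, let $M\ge2n_c$, and suppose that $|\bar z|$, $|x'-\bar x|$, $|x''-\bar x|$ and $|\Delta|/M$ are at most $r_0$. Then there is a trajectory of length $M$ from $x'$ to $x''$ with $\sum_k(g(z_k)-g(\bar z))=\Delta$ and*
$$\sum_k|z_k-\bar z|^2\le C\big(|x'-\bar x|^2+|x''-\bar x|^2+|\Delta|^2/M\big).$$

**Proof:** Append the state $y^+=y+g(z)$ to the system. The linearization of the augmented system is controllable by the Hautus test: at the eigenvalue $1$ the test is Assumption 2(ii), and elsewhere it follows from Assumption 2(i). Thus the derivative at the origin of
$$\Phi(x_0,u_0,\dots,u_{n_c-1}):=\Big(x_{n_c},\sum_{k<n_c}g(z_k)\Big)$$
with respect to the inputs has a right inverse $Q$. By the implicit function theorem, the equation $\Phi(x',(\bar u,\dots,\bar u)+Qv)=\phi$ has a locally unique $C^1$ solution $v(x',\bar u,\phi)$. For a small steady-state, uniqueness gives $v=0$ at $x'=\bar x$, $\phi=(\bar x,n_cg(\bar z))$. For small data we therefore obtain a trajectory of length $n_c$ with the required end points and output sum, and with $|z_k-\bar z|\le C(|x'-\bar x|+|x''-\bar x|+|\Delta|)$.

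For $M\ge2n_c$, concatenate $J=\lfloor M/n_c\rfloor$ such pieces, each with output deviation $\Delta/J$ and with all intermediate end points equal to $\bar x$. Insert the remaining steps at $\bar z$ after the first piece. □

**Lemma 2.** *The storage function can be chosen such that $\lambda(0)=0$, $\lambda=\lambda_0-\lambda_0(0)$ near $0$, and $L(z):=s(z)+\lambda(x)-\lambda(f(z))$ satisfies $c|z|^2\le L(z)\le C|z|^2$ on $\mathbb Z$.*

**Proof:** Normalize $\lambda(0)=\lambda_0(0)=0$. Summing the dissipation inequality along the trajectories of length $2n_c$ from $x$ to $0$ and from $0$ to $x$ given by Lemma 1 shows that $|\lambda(x)|\le C|x|$ near $0$.

Choose a small $r>0$ such that the function in Assumption 2(iii) is at least $c|z|^2$ for $|z|\le r$. Let $4\delta>0$ be the minimum of $\rho$ on $\{z\in\mathbb Z:|z|\ge r\}$, and let $\lambda'$ be the pointwise median of $\lambda-\delta$, $\lambda_0$ and $\lambda+\delta$. For $|z|\le r$, each of these three functions $\varphi$ satisfies
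$$\varphi(f(z))\le\varphi(x)+s(z)-\min\{\rho(z),c|z|^2\}.$$
So does $\lambda'$, because the median is monotone and commutes with the addition of constants. For $|z|\ge r$, the bound $|\lambda'-\lambda|\le\delta$ gives $s(z)+\lambda'(x)-\lambda'(f(z))\ge2\delta$. Finally, $\lambda'$ is bounded and equals $\lambda_0$ near $0$. Replacing $\lambda$ by $\lambda'$ proves the claim. □

We fix this storage function from now on. For a budget per step $\beta\in\mathbb R^p$, define
$$d(\beta):=\max\Big\{0,\ \max_{i\in\mathcal S}|\beta_i|,\ \max_{i\notin\mathcal S}(-\beta_i)\Big\}.$$
A surplus in a component with zero multiplier is not counted. The next lemma constructs the steady-state which belongs to $\beta$.

**Lemma 3.** *There are $r_1>0$ and $C^1$ maps $\theta\mapsto z_\theta=(x_\theta,u_\theta)$ and $\theta\mapsto\nu_\theta\in\mathbb R^n$ on $\{\theta\in\mathbb R^{|\mathcal A|}:|\theta|\le r_1\}$, both vanishing at $0$, such that the following holds.*

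*(i) The point $z_\theta$ is a steady-state in the interior of $\mathbb Z$, and*
$$L_\theta(z):=L(z)-L(z_\theta)+\nu_\theta^T(f(z)-x)+\theta^T(g(z)-g(z_\theta))$$
*satisfies $c|z-z_\theta|^2\le L_\theta(z)\le C|z-z_\theta|^2$ and $|L_\theta(z)-L(z)|\le C|\theta|$ on $\mathbb Z$.*

*(ii) If $d(\beta)$ is small enough, the system*
$$\bar\lambda_{\mathcal A}+\theta\ge0,\qquad g(z_\theta)\le\beta_{\mathcal A},\qquad(\bar\lambda_{\mathcal A}+\theta)^T(\beta_{\mathcal A}-g(z_\theta))=0\tag{3}$$
*has a solution $\theta(\beta)$ with $|\theta(\beta)|\le Cd(\beta)$. Moreover, $h(z_{\theta(\beta)})\le\beta$, with equality in the components in $\mathcal S$.*

*(iii) If $\theta$ and $\theta'$ solve (3) for arbitrary $\beta$ and $\beta'$, respectively, then $|\theta-\theta'|\le C|\beta_{\mathcal A}-\beta'_{\mathcal A}|$.*

**Proof:** For small $\pi=(\nu,\theta)$, the function $L+\pi^TG$ is uniformly strongly convex on a fixed ball around $0$. By the implicit function theorem, it has a critical point $\hat z(\pi)$ there, which is $C^1$ in $\pi$ with $\hat z(0)=0$. Outside the ball, $L$ is bounded away from zero and $\pi^TG=O(|\pi|)$. Hence $\hat z(\pi)$ is the global minimizer on $\mathbb Z$, with two-sided quadratic bounds.

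The derivative of $\pi\mapsto G(\hat z(\pi))$ at $0$ is the negative definite matrix $-DG(0)H^{-1}DG(0)^T$. We can therefore solve the first $n$ equations of $G(\hat z(\nu,\theta))=0$ for $\nu=\nu_\theta$. Setting $z_\theta:=\hat z(\nu_\theta,\theta)$ gives (i).

The derivative of $\theta\mapsto g(z_\theta)$ at $0$ is a Schur complement of the same matrix, and so it is negative definite. For small $r_1$ it follows that
$$(g(z_\theta)-g(z_{\theta'}))^T(\theta-\theta')\le-c|\theta-\theta'|^2.\tag{4}$$
Let $\Theta:=\{\theta:\bar\lambda_{\mathcal A}+\theta\ge0\}$. System (3) is equivalent to the variational inequality
$$\theta\in\Theta,\qquad(\beta_{\mathcal A}-g(z_\theta))^T(\theta'-\theta)\ge0\quad\text{for all }\theta'\in\Theta.$$
Adding two such inequalities and using (4) proves (iii).

A variational inequality with a continuous map on a nonempty compact convex set has a solution [11]. Take a solution $\theta$ on $\Theta\cap\{|\theta|\le r_1\}$ and test it with $\theta'=0$. Since $\theta_i\ge0$ for $i\notin\mathcal S$,
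$$c|\theta|^2\le-g(z_\theta)^T\theta\le-\beta_{\mathcal A}^T\theta\le Cd(\beta)|\theta|.$$
For small $d(\beta)$ we get $|\theta|<r_1$, so $\theta$ solves the inequality on all of $\Theta$. Also, $\bar\lambda_i+\theta_i>0$ for $i\in\mathcal S$, and $h_i(z_\theta)\le h_i(0)/2\le\beta_i$ for $i\notin\mathcal A$. This proves (ii). □

### 3.2. Turnpike estimates

Since $H>0$ and $(A,B)$ is controllable, the discrete algebraic Riccati equation provides matrices $P>0$, $R>0$ and $K$ with
$$H+[A\ B]^TP[A\ B]=\operatorname{diag}(P,0)+[-K\ \ I]^TR\,[-K\ \ I].\tag{5}$$
For $F:=A+BK$ this gives $P-F^TPF>0$. Hence $F$ is a strict contraction in $|\cdot|_P$, and $F^T$ is a strict contraction in the dual norm $|\cdot|_{P^{-1}}$.

**Lemma 4.** *There are $r>0$ and $q\in(0,1)$ with the following property. Consider a trajectory of length $M\ge n_c$ with $\|z\|:=\max_k|z_k|<r$. Suppose that $\mu_0\in\{0,1\}$, $\theta$ and $p_0,\dots,p_M$ satisfy*
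$$\mu_0\nabla L(z_k)+Dg(z_k)^T\theta+Df(z_k)^Tp_{k+1}-(p_k,0)=0,\qquad0\le k<M.\tag{6}$$
*Then $|\theta|+\max_k|p_k|\le C\mu_0\|z\|$. If $\mu_0=1$, then also $|\theta|\le r_1$ and*
$$\sum_{k<M}|z_k-z_\theta|\le C\|z\|,\tag{7}$$
$$|x_1-x_\theta|_P\le q|x_0-x_\theta|_P+Cq^M\|z\|,\qquad|z_0-z_\theta|\le C|x_0-x_\theta|+Cq^M\|z\|.\tag{8}$$

**Proof:** We take $r$ so small that the ball of radius $r$ lies in the part of $\mathbb Z$ where all functions are smooth. The constants in this proof do not depend on $r$.

Consider $n_c$ consecutive equations of (6), with indices $j,\dots,j+n_c-1$, as a linear system for $(\theta,p_j,\dots,p_{j+n_c})$. If all $z_k=0$, the homogeneous system implies that $(p_{j+n_c},\theta)$ is orthogonal to the controllability matrix of the augmented system of Lemma 1. It therefore has only the zero solution. By continuity, the coefficient matrix is uniformly injective for small $r$. As $|\nabla L(z)|\le C|z|$, the first claim follows.

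Let $\mu_0=1$. For small $r$ we have $|\theta|\le r_1$. Since $\nabla L_\theta(z_\theta)=0$, the constant pair $(z_\theta,\nu_\theta)$ also solves (6). Put
$$(\xi_k,\upsilon_k):=z_k-z_\theta,\qquad\xi_M:=x_M-x_\theta,\qquad w_k:=p_k-\nu_\theta-P\xi_k.$$
Subtracting the two solutions gives
$$\xi_{k+1}\simeq A\xi_k+B\upsilon_k,\qquad H(\xi_k,\upsilon_k)+[A\ B]^T(P\xi_{k+1}+w_{k+1})-(P\xi_k+w_k,0)\simeq0.$$
Here $\simeq$ denotes equality up to $o(1)(|\xi_k|+|\upsilon_k|+|w_{k+1}|)$, where $o(1)\to0$ uniformly as $r\to0$. Inserting (5) yields
$$\upsilon_k\simeq K\xi_k-R^{-1}B^Tw_{k+1},\qquad\xi_{k+1}\simeq F\xi_k-BR^{-1}B^Tw_{k+1},\qquad w_k\simeq F^Tw_{k+1}.$$
Let $a_k:=|\xi_k|_P$ and $\omega_k:=|w_k|_{P^{-1}}$. Both are at most $C\|z\|$. For small $r$ we obtain
$$|z_k-z_\theta|\le C(a_k+\omega_{k+1}),\qquad a_{k+1}\le q_1a_k+C_1\omega_{k+1},\qquad\omega_k\le q_1\omega_{k+1}+\vartheta a_k,\tag{9}$$
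where $q_1\in(0,1)$ and $C_1$ are fixed and $\vartheta\to0$ as $r\to0$. Choose $\chi\in(0,1/C_1)$ with $q:=q_1/(1-\chi C_1)<1$. Then fix $r$ so small that $\vartheta C_1\le(1-q_1)^2/2$ and $\vartheta\le\chi(1-q_1)$.

Summing (9) gives, with sums over $0\le k\le M$,
$$(1-q_1)\sum a_k\le a_0+C_1\sum\omega_k,\qquad(1-q_1)\sum\omega_k\le\omega_M+\vartheta\sum a_k.$$
Hence $\sum(a_k+\omega_k)\le C(a_0+\omega_M)$, which proves (7). Furthermore, (9) implies
$$q(\omega_{k+1}-\chi a_{k+1})\ge q_1\omega_{k+1}-\chi q_1a_k\ge\omega_k-\chi a_k.$$
Thus $\omega_1\le\chi a_1+q^{M-1}\omega_M$. Inserting this into (9) for $k=0$ proves (8). □

Two more quantities are needed. The first is the *terminal defect* $e(t)\ge0$, defined by
$$e(t)^2:=\sup\{-V_f(x)-\lambda(x):x\in\mathbb X_f(t)\cap f(\mathbb Z)\}.$$
It satisfies $e(t)\le C$ for every choice of terminal regions.

The second is $U(x)$, the infimum of $\sum_kL(z_k)$ over all finite trajectories from $x$ to $0$. It is finite exactly when $x$ can be steered to $0$. By Lemma 1, $U(x)\le C|x|^2$ near $0$, and hence on any sublevel set $\{U\le\bar U\}$. We also use the following property.

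**(R)** For each $\eta>0$ there is $K_\eta$ such that every $x$ with $U(x)\le\bar U$ can be steered to $0$ in at most $K_\eta$ steps with $\sum_kL(z_k)\le U(x)+\eta$.

To see this, take a trajectory to $0$ with cost at most $U(x)+\eta/2$. If it is longer than $J$, one of its first $J$ points satisfies $c|z_k|^2\le(\bar U+\eta)/J$. For large $J$, we can cut it there and finish by Lemma 1 at a cost of at most $\eta/2$.

**Proposition 1.** *Let $\bar U>0$. There are $C$, $q\in(0,1)$ and $\delta\in(0,\bar U]$ such that for each $\eta\in(0,\delta]$ there are $\varepsilon>0$ and $N_1$ with the following property. Let $N\ge N_1$, $U(x)\le\bar U$ and $d:=d(b/N)\le\varepsilon$. Write $\bar\theta:=\theta(b/N)$, $\bar z=(\bar x,\bar u):=z_{\bar\theta}$ and $e:=e(t)$. Then (1) is feasible, and every minimizer satisfies*
$$U(x_1)\le U(x)-L(z_0)+\eta.\tag{10}$$
*If $U(x)\le\delta$, it also satisfies*
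$$|x_1-\bar x|_P\le q|x-\bar x|_P+C\frac{d+e}N,\qquad|z_0-\bar z|\le C|x-\bar x|+C\frac{d+e}N.\tag{11}$$

**Proof:** Let $E:=|x-\bar x|+d+e$, which is bounded. Write $\bar L:=L_{\bar\theta}$, $\bar\nu:=\nu_{\bar\theta}$ and $\bar\mu:=\bar\lambda_{\mathcal A}+\bar\theta\ge0$. By Lemma 3, $|\bar z|+|\bar\nu|\le Cd$. By (3) and telescoping, the cost in (1) of any trajectory starting at $x$ equals a constant plus
$$\sum_{k<N}\bar L(z_k)+\bar\mu^T\Big(b_{\mathcal A}-\sum_{k<N}g(z_k)\Big)+V_f(x_N)+\lambda(x_N)-\bar\nu^Tx_N.\tag{12}$$

The budget constraints with $i\notin\mathcal A$ are handled once and for all. Suppose that $\sum_k|z_k-\bar z|^2$ is bounded independently of $N$. For small $\varepsilon$, all but a bounded number of points then satisfy $h_i(z_k)\le h_i(0)/2$. For large $N$ it follows that $\sum_kh_i(z_k)<-\varepsilon N\le b_i$. These constraints are therefore strictly satisfied by all trajectories considered below.

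*Step 1: Feasibility and a quadratic estimate.* If $|x-\bar x|\le r_0$, Lemma 1 gives a trajectory of length $N$ from $x$ to $0$ with
$$\sum_kg(z_k)=Ng(\bar z),\qquad\sum_k|z_k-\bar z|^2\le CE^2.$$
If $|x-\bar x|>r_0$, first steer $x$ to $0$ in at most $K_1$ steps using (R). Then apply Lemma 1 with a bounded $\Delta$ which compensates the output of these steps. Since now $E\ge r_0$, the same two properties hold.

This trajectory is feasible. By (3), all terms of (12) except the first vanish along it, so its value of (12) is at most $CE^2$. A minimizer therefore satisfies
$$c\sum_k|z_k-\bar z|^2\le CE^2+e^2+Cd|x_N|.$$
As $|x_N|\le C(|z_{N-1}-\bar z|+d)$, Young's inequality gives
$$\sum_{k<N}|z_k-\bar z|^2\le CE^2,\qquad\max_k|z_k|\le CE.\tag{13}$$

*Step 2: An estimate for the sum of the distances.* Let $r$ be as in Lemma 4, and take $\varepsilon$ so small that $|\bar z|\le r/2$. Call a maximal run of consecutive indices with $|z_k|<r$ an *arc* if its length is at least $n_c$. By (13), there are at most $C$ arcs and at most $C$ indices outside the arcs. For large $N$ there is at least one arc.

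Freeze all points outside the arcs, and the initial and final state of each arc. The minimizer is then a local solution of a smooth program in the remaining variables. Up to a constant, its objective is the sum of $L-\bar\lambda_{\mathcal A}^Tg$ over the arcs. Its constraints are the dynamics, the frozen states and $\sum_kg(z_k)\le b_{\mathcal A}$.

The Fritz John conditions [12] provide multipliers $\mu_0\in\{0,1\}$, $\mu\ge0$ and $p_k$, not all zero, such that $\mu^T(b_{\mathcal A}-\sum_kg(z_k))=0$ and (6) holds on every arc with the same $\theta:=\mu-\mu_0\bar\lambda_{\mathcal A}$. If $\mu_0=0$, all multipliers vanish by Lemma 4. Hence $\mu_0=1$, and $|\theta|\le CE$. Using (7) on the arcs and (13) elsewhere gives $\sum_k|z_k-z_\theta|\le CE$.

By feasibility and complementarity, $\theta$ solves (3) for
$$\beta':=\frac bN-\frac1N\sum_{k<N}\big(h(z_k)-h(z_\theta)\big),$$
and $|\beta'-b/N|\le CE/N$. Lemma 3(iii) now yields
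$$|z_\theta-\bar z|\le CE/N,\qquad\sum_{k<N}|z_k-\bar z|\le CE.\tag{14}$$

*Step 3: Proof of (10).* By (14), there is $M$ with $N/2\le M<N$ and $|z_M-\bar z|\le C/N$. We replace the first $M$ points of the minimizer as follows. First steer $x$ to $0$ in at most $K':=K_{\eta/4}$ steps using (R). Then use Lemma 1 to reach $x_M$ at time $M$ with the same value of $\sum_{k<M}g(z_k)$ as the minimizer. By (14), this requires $|\Delta|\le C(1+K')$, which is admissible for large $N$.

The new trajectory is feasible, and in (12) it changes only the terms $\bar L(z_k)$ with $k<M$. By optimality,
$$\sum_{k<M}\bar L(z_k)\le U(x)+\frac\eta4+CK'\varepsilon+C\varepsilon^2+\frac{C(1+K')^2}N\le U(x)+\frac\eta2\tag{15}$$
for small $\varepsilon$ and large $N$.

For any integer $1\le J\le N/2$, (14) provides $j\in\{1,\dots,J\}$ with $|z_j-\bar z|\le C/J$. For large $J$ and small $\varepsilon$, the state $x_j$ is near $0$, and so
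$$L(z_0)+U(x_1)\le\sum_{k<j}L(z_k)+U(x_j)\le U(x)+\frac\eta2+CJ\varepsilon+C(1/J+\varepsilon)^2.$$
Choosing first $J$ large, then $\varepsilon$ small and $N_1\ge2J$, proves (10).

*Step 4: Proof of (11).* Let $\delta\le\bar U$ be such that $L_{\theta'}(z)\le2\delta$ implies $|z-z_{\theta'}|<r/2$ for all $|\theta'|\le r_1$. This choice is independent of $\eta$. If $U(x)\le\delta$, then (15) shows that the indices $0,\dots,M-1$ lie in one arc. Apply (8) to this arc, and use (13), (14) and $q^{N/2}\le C/N$. This gives (11) with $E$ in place of $d+e$. For large $N$, the additional term $C|x-\bar x|/N$ is absorbed by replacing $q$ with $(1+q)/2$ and increasing $C$. □

## 4. Stability and convergence of economic MPC with average constraints

We can now state the main result.

**Theorem 1 (Feasibility and input-to-state stability).** *Let Assumptions 1 and 2 hold, and let $\bar U>0$. There are $C,C_0,\varepsilon_0>0$, $q\in(0,1)$ and $N_0$, independent of $\sigma$ and of the terminal regions, with the following property. Suppose that $N\ge N_0$ and*
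$$U(x(0))\le\bar U,\qquad|b(0)|\le\varepsilon_0N,\qquad\sup_{t\ge0}\sum_{k=t}^{t+N-1}|\sigma(k)|\le\varepsilon_0N.\tag{16}$$
*Then (1) is feasible at all times. With $\tau:=1-1/N+C_0/N^2\le1-1/(2N)$, every closed-loop solution satisfies*
$$|z(t)|\le Cq^t|x(0)|+\frac CN\left[\tau^t\big(|x(0)|+|b(0)|\big)+\sum_{k=0}^t\tau^{t-k}|\sigma(k)|+\sum_{k=0}^t\Big(q^{t-k}+\frac{\tau^{t-k}}N\Big)e(k)\right].\tag{17}$$
*Moreover, $b_{\mathcal S}(t)$ is bounded, and $Av[\sigma]=\{0\}$ implies $Av[h(z)]\subseteq\mathbb Y$.*

For any $x(0)$ which can be steered to $0$, any $b(0)$ and any relaxation with $\sigma(t)\to0$, condition (16) holds for a suitable $\bar U$ and all sufficiently large $N$.

**Proof:** Choose $c_1\in(0,1)$ such that $L(z)\ge c_1U(x)$ whenever $U(x)\le\bar U$. Apply Proposition 1 with $\eta:=c_1\delta/2$, which fixes $\varepsilon$. Write
$$\beta(t):=b(t)/N,\qquad d(t):=d(\beta(t)),\qquad\bar z(t):=z_{\theta(\beta(t))},\qquad a(t):=|x(t)-\bar x(t)|_P.$$
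We prove by induction that $U(x(t))\le\bar U$ and $d(t)\le\varepsilon/2$ for all $t$. This holds at $t=0$ if $\varepsilon_0\le\varepsilon/2$. Suppose it holds for $t\le T$. Then (1) is feasible at these times. Also, $d(T+1)\le\varepsilon/2+\varepsilon_0+C/N\le\varepsilon$ for small $\varepsilon_0$ and large $N$, so $\bar z(T+1)$ is defined. The constants below do not depend on $T$ or $\varepsilon_0$.

*Step 1: The initial phase.* By (10),
$$U(x(t+1))\le(1-c_1)U(x(t))+c_1\delta/2,\qquad t\le T.$$
Hence $U(x(T+1))\le\bar U$, and the set $\{U\le\delta\}$ is not left once it is entered. Let $t_0$ be the first time $t\le T$ with $U(x(t))\le\delta$, or $T+1$ if there is none. The same inequality gives $t_0\le C$. If $t_0>0$, then $\delta<U(x(0))\le C|x(0)|^2$, so $|x(0)|\ge c$. In either case, boundedness of $f$ and $h$ gives
$$|x(t)|\le C|x(0)|,\qquad d(t)\le\frac CN\Big(|x(0)|+|b(0)|+\sum_{k<t}|\sigma(k)|\Big),\qquad t\le t_0.\tag{18}$$

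*Step 2: A fast and a slow recursion.* Let $t_0\le t\le T$, and omit the argument $t$ on the right-hand sides. By (11) and $|\bar z|\le Cd$,
$$|z(t)-\bar z(t)|\le C\Big(a+\frac{d+e}N\Big),\qquad|z(t)|\le C\Big(a+d+\frac eN\Big).\tag{19}$$
Lemma 3(iii) and $g(0)=0$ give $|\bar z(t+1)-\bar z(t)|\le C(|\sigma|+|z|)/N$. We combine this with (11) and (19), and absorb a term $Ca/N$ by increasing $q<1$. The result is
$$a(t+1)\le qa+\frac{C_2}N\big(d+e+|\sigma|\big).\tag{20}$$
The budget update in (2) can be written as
$$\beta(t+1)=\Big(1-\frac1N\Big)\beta+\frac{\beta-h(\bar z)}N+\frac{\sigma+h(\bar z)-h(z)}N.$$
By Lemma 3(ii), the middle term is nonnegative and vanishes on $\mathcal S$, so it does not increase $d$. Using (19), and increasing $C_2$ if necessary, we obtain
$$d(t+1)\le\Big(1-\frac1N\Big)d+\frac{C_2}N\Big(a+|\sigma|+\frac{d+e}N\Big).\tag{21}$$

*Step 3: A Lyapunov function.* Let $C_3:=2C_2/(1-q)$, $C_0:=C_2(1+C_3)$ and
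$$V(t):=d(t)+\frac{C_3}Na(t).$$
Take $N_0$ so large that $(1+q)/2\le\tau\le1-1/(2N)$. Since $C_2+qC_3=C_3(1+q)/2$, inequalities (20) and (21) give
$$V(t+1)\le\tau V(t)+\frac{C_0}N\Big(|\sigma(t)|+\frac{e(t)}N\Big).\tag{22}$$
Define
$$D(t):=\frac1N\left[\tau^t\big(|x(0)|+|b(0)|\big)+\sum_{k<t}\tau^{t-1-k}\Big(|\sigma(k)|+\frac{e(k)}N\Big)\right].$$
Since $t_0\le C$ and $\tau\ge1/2$, (18) gives $d(t)\le CD(t)$ for $t\le t_0$. It also gives $a(t_0)\le C|x(0)|+CD(t_0)$, and hence $V(t_0)\le CD(t_0)$. By (22),
$$d(t)\le CD(t),\qquad t\le T+1.\tag{23}$$
Split the sum in $D(t)$ into blocks of length $N$, and use (16) and $\tau^N\le\exp(-1/2)$. This shows that $D(t)\le4\varepsilon_0+C/N$. For small $\varepsilon_0$ and large $N_0$, we conclude that $d(T+1)\le\varepsilon/2$. This completes the induction. In particular, (1) is always feasible and $b_{\mathcal S}$ is bounded.

*Step 4: Conclusion.* Iterate (20) from $t_0$. Using (23), $D(k)\le\tau^{k-t}D(t)$ for $k\le t$, and $q/\tau\le2q/(1+q)<1$, we get
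$$a(t)\le Cq^t|x(0)|+CD(t)+\frac CN\sum_{k<t}q^{t-k}e(k),\qquad t\ge t_0.$$
Together with (19) and (23), this proves (17) for $t\ge t_0$. For $t<t_0$, (17) follows from $|z(t)|\le C$, $|x(0)|\ge c$ and $t_0\le C$.

Finally, feasibility at time $t$ implies $b_i(t)\ge-CN$ for every $i$. By (2),
$$\sum_{k<t}h_i(z(k))\le b_i(0)+CN+\sum_{k<t}\sigma_i(k).$$
Division by $t$ proves the last claim. □

**Remark 2.** If $e\equiv0$ and $\sigma\equiv0$, then (17) gives exponential convergence. In this case the departure from the optimal steady-state described in [2, Remark 7] is due to the initial budget alone: for $x(0)=0$, its size is at most $C|b(0)|/N$. □

The next result identifies the condition which replaces summability.

**Corollary 1 (Convergence under vanishing relaxations).** *In the setting of Theorem 1, with $N_0$ increased if necessary, let $e(t)\to0$. If $\sigma(t)\to0$, then $z(t)\to0$. Conversely, if $z(t)\to0$, then $\sigma_{\mathcal S}(t)\to0$. In particular, if all entries of $\bar\lambda$ are positive, then $z(t)\to0$ if and only if $\sigma(t)\to0$.*

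**Proof:** The first claim follows from (17). For the converse, let $z(t)\to0$ and $\bar d:=\limsup_td(t)\le\varepsilon$. The first inequality of (11) gives $\limsup_t|\bar x(t)|\le C\bar d/N$. The second then gives $\limsup_t|\bar z(t)|\le C\bar d/N$.

For $i\notin\mathcal A$ we have $b_i(t)\to\infty$, since $h_i(0)<0$ and $\sigma\ge0$. By Lemma 3(ii), it follows that $d(t)\le|g(\bar z(t))|\le C|\bar z(t)|$ for large $t$. Thus $\bar d\le C\bar d/N$, and $\bar d=0$ if $N>C$. Hence $b_{\mathcal S}(t)\to0$, and (2) yields $\sigma_{\mathcal S}(t)\to0$. □

We next verify the condition on $e(t)$. Case (iii) below consists of the terminal conditions [2, Assumptions 1 and 2].

**Proposition 2.** *Let Assumptions 1 and 2 hold.*

*(i) If $\mathbb X_f(t)=\{0\}$, then $e(t)=0$.*

*(ii) If $V_f(x)=\gamma|x|$ with $\gamma$ sufficiently large, then $e(t)=0$ for all terminal regions, including $\mathbb X_f(t)=\mathbb R^n$.*

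*(iii) Suppose there is a feedback $\kappa_f$ such that, for all $t$ and all $x\in\mathbb X_f(t)$, the point $z=(x,\kappa_f(x))$ satisfies*
$$z\in\mathbb Z,\qquad f(z)\in\mathbb X_f(t+1),\qquad V_f(f(z))-V_f(x)\le-\ell(z),\qquad h(z)\le\sigma(t).$$
*If $\sigma(t)\to0$, then $e(t)\to0$.*

**Proof:** Item (i) is immediate. For (ii), note that $\lambda$ is bounded, smooth near $0$ and zero at $0$, so that $|\lambda(x)|\le C|x|$.

For (iii), let $W:=V_f+\lambda$ and $\bar\sigma_t:=\sup_{k\ge t}\bar\lambda^T\sigma(k)$. The function $W$ is bounded on $f(\mathbb Z)$ and continuous at $0$, with $W(0)=0$. Along the trajectory generated by $\kappa_f$ from $x\in\mathbb X_f(t)\cap f(\mathbb Z)$,
$$W(x)\ge\sum_{k<j}L(z_k)-j\bar\sigma_t+W(x_j)\qquad\text{for all }j\ge0.$$
Fix $J$, and let $t$ be so large that $J\bar\sigma_t\le1$. Taking $j=J$ gives $\sum_{k<J}L(z_k)\le C$, so $|x_j|^2\le C/J$ for some $j<J$. Using the inequality for this $j$, we obtain
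$$e(t)^2\le J\bar\sigma_t+\sup_{|x'|^2\le C/J}|W(x')|.$$
Now let first $t\to\infty$ and then $J\to\infty$. □

**Remark 3.** Consider the relaxations $\sigma(t)=((t+1)^\alpha-t^\alpha)\sigma_0$ with $0<\alpha<1$. They are proposed in [2, Section 3.2] but excluded from the convergence theorem there. In the setting of Theorem 1, they give convergence in all three cases of Proposition 2. In cases (i) and (ii), (17) yields $|z(t)|=O(t^{\alpha-1})$ for fixed $N$. If $\bar\lambda^T\sigma_0>0$, this cannot be improved to $o(t^{\alpha-1})$. Indeed, $|\bar\lambda^Th(z)|\le C|z|$, while boundedness of $b_{\mathcal S}$ forces $\sum_{k<t}\bar\lambda^Th(z(k))=t^\alpha\bar\lambda^T\sigma_0+O(1)$. □

**Example 1:** The system of [2, Example 1] has $f=xu$, $\ell=(x-3)^2+u^2$, $h=2x+u-5$ and $\mathbb Z=[-10,10]^2$. Its optimal steady-state is $(2,1)$. With the multiplier $\bar\lambda=1$ and the storage function $\frac32x$ given there, the rotated cost is
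$$(x-2)^2+(u-1)^2-\tfrac32(x-2)(u-1),$$
which is a positive definite quadratic form in $(x-2,u-1)$. At the steady-state, $B=2$ and $DG=\begin{pmatrix}0&2\\2&1\end{pmatrix}$. Thus Assumptions 1 and 2 hold after a shift of coordinates, and the results of this section apply.

## 5. Omitting the terminal conditions and sharpness of the results

### 5.1. Economic MPC without terminal conditions

By Proposition 2(ii), exact convergence does not require a terminal constraint. For problems without average constraints, terminal penalties with this effect were studied in [13, 14]. If the terminal cost is dropped as well, we obtain the following.

**Corollary 2.** *In the setting of Theorem 1, let $V_f=0$, $\mathbb X_f(t)=\mathbb R^n$ and $\sigma(t)\to0$. Then (1) is feasible at all times, and*
$$Av[h(z)]\subseteq\mathbb Y,\qquad\limsup_{t\to\infty}|z(t)|\le\frac CN,\qquad Av[\ell(z)]\subseteq\Big[0,\frac C{N^2}\Big].$$
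*The same holds for every other terminal cost and all terminal regions allowed in Section 2.2.*

**Proof:** Feasibility and the first two claims follow from Theorem 1, because $e(t)\le C$ and $\sum_k\tau^k\le2N$. By the definition of $L$ and by (2),
$$\sum_{t<T}\ell(z(t))=\sum_{t<T}L(z(t))+\lambda(x(T))-\lambda(x(0))-\bar\lambda^T\Big(b(0)-b(T)+\sum_{t<T}\sigma(t)\Big).$$
All terms on the right except the first are $o(T)$, since $\lambda$ and $b_{\mathcal S}$ are bounded. The last claim follows from $0\le L(z)\le C|z|^2$. □

In particular, under Assumptions 1 and 2 and for long horizons, recursive feasibility holds with a fixed terminal region and $\sigma\equiv0$. The shrinking terminal regions constructed in [2, Section 3.2] are then not needed for feasibility.

### 5.2. Sharpness

We first show that the summability condition of [2] cannot be weakened without a further assumption.

**Proposition 3.** *Let $f=u$, $h=u^2$, $\ell=u^2-2u^4$, $\mathbb Z=[-1,1]^2$, $V_f=0$ and $\mathbb X_f(t)=\{0\}$. Then Assumption 1, the terminal conditions in Proposition 2(iii), and all of Assumption 2 except item (ii) are satisfied. Nevertheless, for every $N\ge2$, $x(0)\in[-1,1]$, $b(0)\ge0$ and $\sigma\ge0$ with $\sum_t\sigma(t)=\infty$, every closed-loop solution satisfies $|x(t)|\ge1/\sqrt2$ infinitely often.*

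**Proof:** Take $\bar\lambda=2$, $\lambda_0(x)=x^2/2$, $\lambda=\min\{\lambda_0,1/2\}$ and $\kappa_f=0$. The rotated cost on $\mathbb Z$ is $x^2/2+5u^2/2-2u^4\ge|z|^2/2$, which gives the first claim. The zero input is always feasible, because $b(t)\ge0$ for all $t$.

A minimizer has $u_k^2\in\{0\}\cup[1/2,1]$ for all $k$, since any other value has positive cost and can be replaced by zero. If the second claim fails, we therefore have $u(t)=0$ for all large $t$. Then $b(t)\to\infty$. But once $b(t)\ge N-1$, every minimizer has $u_0^2=1$, which is a contradiction. □

In this example, a small budget cannot be spent profitably. It accumulates and is released in bursts. Under Assumption 2, by contrast, the controller spends about a fraction $1/N$ of it at every step. The following example shows that the dependence of (17) on $N$ is accurate.

**Example 2:** Let $f=u$, $h=u$, $\ell=u^2-x$ and $\mathbb Z=[-1,1]^2$. With $\bar\lambda=1$ and $\lambda(x)=x+x^2/2$ on $[-1,1]$, the rotated cost is $|z|^2/2$, and Assumptions 1 and 2 hold. Let $N\ge3$, $V_f=0$, $\sigma\equiv0$ and $x(0)=0$. Problem (1) is then a strictly convex quadratic program in the inputs.

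For $\mathbb X_f(t)=\{0\}$ and $0\le b\le(N-1)/2$, its solution is $u_k=b/(N-1)$ for $k\le N-2$. For $b(0)$ in this range,
$$u(t)=\Big(1-\frac1{N-1}\Big)^t\frac{b(0)}{N-1}.$$
Thus the rate $1-1/N+O(1/N^2)$ and the gain of order $1/N$ are both attained.

For $\mathbb X_f(t)=\mathbb R$ and $-1/2\le b\le0$, the solution is $u_k=(b+1/2)/N$ for $k\le N-2$, with $u_{N-1}=u_0-1/2$. From $b(0)=0$ we obtain
$$u(t)=\frac1{2N}\Big(1-\frac1N\Big)^t.$$
Hence the terminal defect alone causes a deviation of order $1/N$. This shows that the bound which is uniform in time has the right order. We do not claim that the asymptotic bounds of Corollary 2 are sharp.

## 6. Conclusions

Under strict dissipativity at a regular interior steady-state, and for long horizons, economic MPC with average constraints evolves on two time scales. The state follows the steady-state determined by the current budget at a rate independent of $N$, while the budget is spent at a rate of about $1/N$. This yields recursive feasibility and a stability estimate without stabilizing terminal conditions. When the terminal defect tends to zero, it also yields convergence for all vanishing relaxations that satisfy (16). Short horizons and optimal steady-states on the boundary of the pointwise constraints are not covered.
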